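# The Largest Convex Sets of Matrices with Singular Values Bounded from Below

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound on the smallest singular value of an orientation preserving matrix is a non-convex constraint, and geometric algorithms often replace it with a convex subset. Kovalsky, Aigerman, Basri and Lipman proposed a subset given by a linear matrix inequality (LMI), rotated to match the current iterate, and showed that it is maximal under inclusion. This leaves open whether some other convex subset is bigger.

We prove that none is. In every dimension and inside every Frobenius ball, the LMI set aligned with the rotation closest to the center has the largest volume of all convex subsets. The maximizer is unique, apart from ties between closest rotations, whenever that volume is positive. The proof rests on an inequality between a convex body in a ball and the cylinders over its sections.

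When the largest singular value is also bounded, we prove optimality in three cases: globally when the two bounds are close, in small balls around feasible matrices for arbitrary bounds, and without restriction in the plane. For meshes under independent Gaussian motion of the vertices, we give an LMI set of flip-free configurations whose probability of being left is optimal up to a factor depending only on the number of elements at a vertex.

**Keywords:** singular values, convex inner approximation, semidefinite programming, Brunn–Minkowski inequality, simplicial meshes

## 1 Introduction

Deformation, parameterization and meshing algorithms must keep their elements from collapsing or flipping. For the Jacobian $A$ of an element, this means $\sigma_{\min}(A)\ge\gamma$ and $\det A\ge0$. These matrices do not form a convex set. A method that solves convex programs and stays feasible must therefore give up part of the set in each iteration, and its designer must decide which part to keep.

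[Kovalsky et al. 2014] keep the matrices for which the symmetric part of $R^TA$ is at least $\gamma I$, where $R$ is the rotation in the polar decomposition of the current iterate. They ask in what sense this set is the largest possible, and prove that no convex feasible set strictly contains it. Their choice of $R$ is supported by a symmetry property.

Maximality under inclusion is, however, a weak guarantee. Every convex feasible set lies in a maximal one, and maximal sets can be arbitrarily thin (Section 3). To justify the method one has to compare it with all convex feasible sets, including those that neither contain it nor are contained in it. There is no evident reason for this comparison to have one winner: the best set could depend on the conditioning of the iterate or on the length of the step.

The main result of this paper is that there is one winner. For any matrix $A_0$, the LMI set aligned with the rotation closest to $A_0$ has the largest volume in *every* Frobenius ball centered at $A_0$ (Theorem 1). Thus both the LMI and the rule for rotating it solve a single extremal problem, at all scales at once. The same holds for convex monotone lower bounds on the singular values of a collection of matrices, such as bounds on determinants (Theorem 3).

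The geometric tool is not specific to matrices. Given a convex body in a ball and a continuous field of subspaces, we find a section of the body, orthogonal to the field at one of its points, whose cylinder fills at least as much of the ball as the body does (Theorem 2).

An additional upper bound $\sigma_{\max}(A)\le\Gamma$ calls for a different argument, based on optimal transport. We prove that the LMI set remains the largest when $\Gamma/\gamma$ is close to one, in small balls around feasible matrices for any $\Gamma/\gamma$, and always for $2\times2$ matrices (Theorem 4). The unrestricted two-sided problem in higher dimensions is left open.

We apply these results to random steps, to the largest solid angle of a convex cone of invertible matrices, and to meshes. One consequence is that from dimension three on, the optimal convex subset cannot be expressed with second-order cones.

## 2 Previous work

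[Lipman 2012] constructed maximal convex spaces of bounded distortion maps of triangle meshes using second-order cones. [Bommes et al. 2013] prevent flips with linear constraints. [Aigerman and Lipman 2013] treat tetrahedral meshes by projection, and [Garanzha et al. 2022] by non-convex barrier energies. The closest work to ours is [Kovalsky et al. 2014], to which the sets and the choice of rotation studied here are due. The optimality statements of Lipman and of Kovalsky et al. concern inclusion. We know of no earlier comparison of these sets with all competitors by volume or probability.

Finding a convex subset of greatest volume is known in the plane as the potato peeling problem [Goodman 1981]. For matrices, a recent preprint [arXiv:2612.31270] determines the largest convex bodies under the opposite kind of constraint, $|\det A|\le1$.

Inequalities between a convex body and its sections through the centroid go back to [Spingarn 1993] and [Milman and Pajor 2000]; for recent Gaussian inequalities in this family see [arXiv:2612.45918]. For Gaussian measure and a fixed subspace, the analogue of our cylinder inequality follows from the Jensen argument used in that literature, because the measure is a product. A ball is not a product. We use instead the parameterization of two half-bodies by equal mass from [Busemann 1949] and [Ball 1988], together with bisecting hyperplanes, as in work on the Blaschke–Santaló inequality [Meyer and Pajor 1990].

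Section 5 builds on the transport proof of the Brunn–Minkowski inequality [McCann 1997]. Combining its deficit with a Poincaré-type inequality is an idea of [Figalli et al. 2009].

## 3 Preliminaries and problem statement

**Definitions and notations.** Throughout, $n\ge2$. We give $\mathbb R^{n\times n}$ the inner product $\langle A,A'\rangle=\operatorname{tr}A^TA'$, the Frobenius norm $|A|$ and the associated volume. The closed ball is $B(A_0,r)$. A *convex body* is a compact convex set with non-empty interior. We write $\operatorname{sym}A=(A+A^T)/2$ and $\operatorname{skew}A=(A-A^T)/2$, and denote the corresponding subspaces by $\mathrm{Sym}$ and $\mathrm{Skew}$.

Singular values $\sigma_i$ and eigenvalues $\lambda_i$ of symmetric matrices are listed in decreasing order. The *signed* singular values $\tilde\sigma_i$ equal $\sigma_i$, except that $\tilde\sigma_n=-\sigma_n$ when the determinant is negative. A *closest rotation* to $A_0$ is a maximizer of $\langle R,A_0\rangle$ over $SO(n)$. If $\det A_0>0$, it is unique and equals the polar factor of $A_0$.

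For $\gamma\ge0$ and $\Gamma>0$ we use the notation of [Kovalsky et al. 2014]:
$$
\mathcal I_\gamma=\{A:\sigma_{\min}(A)\ge\gamma,\ \det A\ge0\},\qquad
\mathcal I^\Gamma=\{A:\sigma_{\max}(A)\le\Gamma\},
$$
$$
\mathcal C_\gamma=\{A:\operatorname{sym}A\succeq\gamma I\}.
$$
They prove that $R\mathcal C_\gamma$ is a maximal convex subset of $\mathcal I_\gamma$ for every $R\in SO(n)$.

We use the Brunn–Minkowski inequality in the following form [Schneider 2014]. For convex bodies $K,L$ and $0<\lambda<1$,
$$
\operatorname{vol}(\lambda K+(1-\lambda)L)\ge(\operatorname{vol}K)^\lambda(\operatorname{vol}L)^{1-\lambda},
$$
with equality only if $L$ is a translate of $K$.

**Maximal sets can be small.** Let $P=\operatorname{diag}(t,1,\dots,1)$ with $t>0$. Right multiplication by $P$ preserves $\mathcal I_0$, so
$$
\{A:\operatorname{sym}(AP)\succeq0\}\tag{1}
$$
is a maximal convex subset of $\mathcal I_0$. It contains $I$ in its interior. Its members satisfy $(ta_{21}+a_{12})^2\le4ta_{11}a_{22}$, so its volume in any fixed ball tends to zero as $t\to\infty$.

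**Goal and approach.** Given an iterate $A_0$ and a radius $r$, we want to solve
$$
\max\ \operatorname{vol}\big(\mathcal D\cap B(A_0,r)\big)\quad\text{over all convex }\mathcal D\subset\mathcal I_\gamma .\tag{2}
$$
The set $R\mathcal C_\gamma$ is a cylinder with axis $R\,\mathrm{Skew}$ and base in $R\,\mathrm{Sym}$. We show that every competitor is dominated by the cylinder over one of its own sections, and that this section can be placed inside such a base.

## 4 Bounding $\sigma_{\min}$ from below

Problem (2) has the following solution. The center $A_0$ need not be feasible.

**Theorem 1.** *Let $\gamma\ge0$, let $B=B(A_0,r)$ be any ball, and let $R_0$ be a closest rotation to $A_0$. Every convex set $\mathcal D\subset\mathcal I_\gamma$ satisfies*
$$
\operatorname{vol}(\mathcal D\cap B)\le\operatorname{vol}(R_0\mathcal C_\gamma\cap B).
$$
*If $\mathcal D$ is closed and the right side is positive, equality holds if and only if $\mathcal D\cap B=R\mathcal C_\gamma\cap B$ for a closest rotation $R$.*

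### 4.1 A cylinder inequality

We begin with cylinders in a single direction.

**Lemma 1.** *Let $K$ be a convex body contained in a Euclidean ball $B\subset\mathbb R^N$, $N\ge2$. Let $H$ be the hyperplane orthogonal to a unit vector $u$ that bisects the volume of $K$, and put*
$$
K'=\big((K\cap H)+\mathbb Ru\big)\cap B .
$$
*Then $\operatorname{vol}K'\ge\operatorname{vol}K$, with equality only if $K'=K$.*

*Proof.* Choose coordinates $(x,t)\in\mathbb R^{N-1}\times\mathbb R$ with $B=\{|x|^2+t^2\le r^2\}$ and $H=\{t=t_0\}$. Let $K_t$ and $K'_t$ be the sections at height $t$, and let $f(t)$ and $h(t)$ be their $(N-1)$-dimensional volumes. Then
$$
K'_t=\{z\in K_{t_0}:|z|^2\le r^2-t^2\},\qquad \operatorname{vol}K'=2\int_0^\infty h .
$$
For $0<s<\frac12\operatorname{vol}K$, define $a(s),b(s)>0$ by
$$
\int_{t_0}^{t_0+a}f=\int_{t_0-b}^{t_0}f=s .
$$
The function $f$ is positive and continuous inside its support. Hence $a$ and $b$ are $C^1$, with $a'=1/f(t_0+a)$ and $b'=1/f(t_0-b)$. Put $\lambda=b/(a+b)$ and $\rho=\sqrt{ab}$.

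Let $x\in K_{t_0+a}$ and $y\in K_{t_0-b}$. By convexity, $z=\lambda x+(1-\lambda)y$ lies in $K_{t_0}$. Since $K\subset B$,
$$
\begin{aligned}
|z|^2+\lambda(1-\lambda)|x-y|^2&=\lambda|x|^2+(1-\lambda)|y|^2\\
&\le r^2-\lambda(t_0+a)^2-(1-\lambda)(t_0-b)^2\\
&=r^2-t_0^2-\rho^2 .
\end{aligned}\tag{3}
$$
Thus $\lambda K_{t_0+a}+(1-\lambda)K_{t_0-b}\subset K'_\rho$, and Brunn–Minkowski gives
$$
h(\rho)\ge f(t_0+a)^\lambda f(t_0-b)^{1-\lambda}.\tag{4}
$$
Two applications of the arithmetic–geometric mean inequality give
$$
\rho'=\frac{a+b}{2\sqrt{ab}}\,\big(\lambda a'+(1-\lambda)b'\big)\ge(a')^\lambda(b')^{1-\lambda}.\tag{5}
$$
Multiplying (4) and (5) yields $h(\rho)\rho'\ge1$. Integration in $s$ gives $\int_0^\infty h\ge\frac12\operatorname{vol}K$. The case of equality is treated in the Appendix. □

In our application the axis of the cylinder has many dimensions, and it depends on where the section is taken.

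**Theorem 2.** *Let $K$ be a convex body contained in a Euclidean ball $B\subset\mathbb R^N$, and let $1\le d<N$. Let $u_1(X),\dots,u_d(X)$ be orthonormal vectors depending continuously on $X\in\operatorname{int}K$, with span $W(X)$. Then there is $X\in\operatorname{int}K$ such that*
$$
Z=\Big(\big(K\cap(X+W(X)^\perp)\big)+W(X)\Big)\cap B
$$
*satisfies $\operatorname{vol}Z\ge\operatorname{vol}K$, with equality only if $Z=K$.*

*Proof.* First fix an orthonormal tuple $u=(u_1,\dots,u_d)$. Starting from $L_0=\mathbb R^N$, define
$$
Z_i=\big((K\cap L_i)+\operatorname{span}(u_1,\dots,u_i)\big)\cap B,\qquad L_{i+1}=L_i\cap H_{i+1},
$$
where $H_{i+1}$ is the hyperplane orthogonal to $u_{i+1}$ that bisects $Z_i$. In particular $Z_0=K$.

We check by induction that $L_i$ meets $\operatorname{int}K$. If it does, then $Z_i$ is a convex body, so $H_{i+1}$ is well defined. Its level is interior to the range of $\langle\cdot,u_{i+1}\rangle$ on $Z_i$, and this range is contained in the range on $K\cap L_i$. Hence $H_{i+1}$ meets the relative interior of $K\cap L_i$, which is $L_i\cap\operatorname{int}K$.

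Translation along $u_1,\dots,u_i$ preserves $H_{i+1}$. Therefore
$$
\big((Z_i\cap H_{i+1})+\mathbb Ru_{i+1}\big)\cap B\subset Z_{i+1}.
$$
By Lemma 1, $\operatorname{vol}Z_i\le\operatorname{vol}Z_{i+1}$, with equality only if $Z_i=Z_{i+1}$. So $\operatorname{vol}K\le\operatorname{vol}Z_d$, with equality only if $K=Z_d$.

Let $c(u)\in\operatorname{int}K$ be the centroid of the $(N-d)$-dimensional body $K\cap L_d$. Each step of the construction is continuous in $u$. Indeed, the intersection of two convex sets varies continuously when one is a body whose interior meets the other, and the bisecting hyperplane is unique and varies continuously with the body and the direction. Thus $c$ is continuous.

Orthonormal tuples form a compact set, so the convex hull $K_*$ of the image of $c$ is a compact subset of $\operatorname{int}K$. By Brouwer's theorem, the map $X\mapsto c(u(X))$ has a fixed point in $K_*$. At this point $X\in L_d$. Hence $L_d=X+W(X)^\perp$ and $Z_d=Z$. □

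### 4.2 The optimal set and its rotation

**Finding an LMI set.** Let $\mathcal D$ be as in Theorem 1 and put $K=\overline{\mathcal D}\cap B\subset\mathcal I_\gamma$. We may assume that $K$ has positive volume. Every singular matrix is a limit of matrices with negative determinant, so the matrices in $\operatorname{int}K$ are invertible. The polar factor $R(X)\in SO(n)$ is therefore continuous on $\operatorname{int}K$.

Apply Theorem 2 with
$$
W(X)=R(X)\,\mathrm{Skew},
$$
using the image under $R(X)$ of a fixed orthonormal basis of $\mathrm{Skew}$. Let $X=RP$, with $P\succ0$, be the resulting point. Since $X\in R\,\mathrm{Sym}=W(X)^\perp$, the section in Theorem 2 is $K\cap R\,\mathrm{Sym}$.

Let $RS$ belong to this section. For $0\le t<1$, the matrix $R((1-t)P+tS)$ lies in $\operatorname{int}K$ and is invertible. No eigenvalue of the symmetric matrix $(1-t)P+tS$ can therefore reach zero before $t=1$, and so $S\succeq0$. The eigenvalues of $S$ are then the singular values of $RS$, which gives $S\succeq\gamma I$. Consequently $Z\subset R\mathcal C_\gamma\cap B$, and
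$$
\operatorname{vol}K\le\operatorname{vol}(R\mathcal C_\gamma\cap B),\quad\text{with equality only if }K=R\mathcal C_\gamma\cap B.\tag{6}
$$

**Choosing the rotation.** It remains to compare the LMI sets with one another. For non-negative determinant, the inequality below is due to [Fan and Hoffman 1955].

**Lemma 2.** *For every $R\in SO(n)$ and every $i$, we have $\lambda_i(\operatorname{sym}R^TA_0)\le\tilde\sigma_i(A_0)$. Equality holds for all $i$ exactly when $R$ is a closest rotation to $A_0$.*

*Proof.* Put $A=R^TA_0$. For unit vectors, $x^TAx\le|Ax|$. The max–min principle gives $\lambda_i(\operatorname{sym}A)\le\sigma_i(A)$. If $\det A<0$, then $A$ has a unit eigenvector $x$ with a negative eigenvalue, and
$$
\lambda_n(\operatorname{sym}A)\le x^TAx=-|Ax|\le-\sigma_n(A).
$$
Summing over $i$ gives $\langle R,A_0\rangle\le\sum_i\tilde\sigma_i(A_0)$. This bound is attained by $R=UV^T$, where $A_0=U\operatorname{diag}(\tilde\sigma_i)V^T$ with $U,V\in SO(n)$. The last assertion follows. □

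*Proof of Theorem 1.* For symmetric $S$ define
$$
v(S)=\operatorname{vol}\{Y\in B(0,r):S+\operatorname{sym}Y\succeq\gamma I\}.\tag{7}
$$
The substitution $A=A_0+RY$ shows that $\operatorname{vol}(R\mathcal C_\gamma\cap B)=v(\operatorname{sym}R^TA_0)$. Orthogonal conjugation preserves $B(0,r)$, so $v(S)$ depends only on the eigenvalues of $S$. It is non-decreasing in each of them. By Lemma 2, every closest rotation maximizes $v(\operatorname{sym}R^TA_0)$. Together with (6), this proves the inequality and the sufficiency of the condition for equality. Necessity is proved in the Appendix. □

### 4.3 Collections of matrices

The proof extends to coupled constraints on $m$ matrices. Let $\mathcal S$ be a closed convex set of $m$-tuples of positive semidefinite matrices. Call $\mathcal S$ *monotone* if membership depends only on the eigenvalues of each matrix and is preserved when they increase. Define
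$$
\mathcal I(\mathcal S)=\{(R_jS_j)_j:R_j\in SO(n),\ (S_j)_j\in\mathcal S\}.
$$
For matrices of positive determinant and weights $w_j>0$, examples are the constraints $\det A_j\ge\delta>0$, $\ \sum_jw_j\log\det A_j\ge\delta$, and $\sum_jw_j|A_j^{-1}|^2\le\delta$.

**Theorem 3.** *Let $\mathcal S$ be closed, convex and monotone. Let $B=\{\sum_jw_j|A_j-A_j^0|^2\le r^2\}$ with $w_j>0$, and let $R_j$ be a closest rotation to $A_j^0$. Then*
$$
\{(A_j)_j:(\operatorname{sym}R_j^TA_j)_j\in\mathcal S\}
$$
*is a convex subset of $\mathcal I(\mathcal S)$, and no convex subset of $\mathcal I(\mathcal S)$ has larger volume in $B$.*

*Proof.* Convexity is clear. The inclusion follows from Lemma 2, monotonicity, and $\mathcal C_0\subset\mathcal I_0$.

Let $K\subset\mathcal I(\mathcal S)\cap B$ be a convex body. Apply Theorem 2 in the weighted inner product, with $W(X)=\prod_jR(X_j)\,\mathrm{Skew}$. The segment argument of Section 4.2, applied in each factor, shows that every point of the section has the form $(R(X_j)S_j)_j$ with all $S_j\succeq0$. The positive semidefinite factor of a polar decomposition is unique, so $(S_j)_j\in\mathcal S$.

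Thus $K$ is dominated by a set of the stated form, with rotations $R(X_j)$. The analogue of (7) is again non-decreasing in all eigenvalues. By Lemma 2, replacing $R(X_j)$ with $R_j$ does not decrease the volume. □

## 5 Bounding singular values from both sides

For the bounded isometry constraint $\mathcal I_\gamma\cap\mathcal I^\Gamma$, the LMI method uses rotated copies of
$$
\mathcal K=\mathcal C_\gamma\cap\mathcal I^\Gamma .
$$
Theorem 1 does not decide whether these are optimal, since the volume gained by passing to a cylinder may lie outside $\mathcal I^\Gamma$.

**Theorem 4.** *Let $0<\gamma<\Gamma$, and let $\mathcal D\subset\mathcal I_\gamma\cap\mathcal I^\Gamma$ be closed and convex.*

*(a) There is $k_n>1$, depending only on $n$, such that $\operatorname{vol}\mathcal D\le\operatorname{vol}\mathcal K$ whenever $\Gamma/\gamma\le k_n$. Equality holds only if $\mathcal D=R\mathcal K$ for a rotation $R$.*

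*(b) There is $r_0=r_0(n,\gamma,\Gamma)>0$ with the following property. If $A_0\in\mathcal I_\gamma\cap\mathcal I^\Gamma$ has closest rotation $R_0$, and $B=B(A_0,r)$ with $r\le r_0$, then*
$$
\operatorname{vol}(\mathcal D\cap B)\le\operatorname{vol}(R_0\mathcal K\cap B).
$$
*Equality holds only if the two intersections coincide.*

*(c) For $n=2$, the inequality in (b) holds for every $A_0$ and every $r$.*

We scale so that $\gamma=1$. In this section $c$ denotes constants depending only on $n$ and an upper bound for $\Gamma$, and $\|\cdot\|$ is the operator norm of a linear map on matrix space.

### 5.1 A corrected midpoint

The plan is to average a convex body $K$ with its transpose $K^T$. The ordinary average gains volume but need not lie in $\mathcal K$, so we correct it by rotations.

Let $p,\xi$ be matrices with $\operatorname{sym}p\succ0$, and let $RP$ be the polar decomposition of $\operatorname{sym}p+\operatorname{skew}\xi$. The rotation $R$ does not have the eigenvalue $-1$, since $Rx=-x$ would give $x^TRPx=-x^TPx<0$. Its principal square root $Q\in SO(n)$ thus depends smoothly on $(p,\xi)$. Define
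$$
M(p,\xi)=\tfrac12\big(Q^T(p+\xi)Q^T+Q(p-\xi)Q\big).
$$

**Lemma 3.** *Let $K\subset\mathcal I_1\cap\mathcal I^\Gamma$ be convex and $\operatorname{sym}p\succ0$. If $p+\xi\in K$ and $p-\xi\in K^T$, then $M(p,\xi)\in\mathcal K$. Moreover, whenever $\operatorname{sym}p\succeq\frac12I$, $\sigma_{\max}(p)\le\Gamma+1$ and $|\xi|\le1$,*
$$
|M-p|\le c|\xi|^2,\qquad\|\partial_pM-\mathrm{Id}\|\le c|\xi|^2,\qquad\|\partial_\xi M\|\le c|\xi|.\tag{8}
$$

*Proof.* Both matrices averaged in $M$ belong to the convex set $\mathcal I^\Gamma$. The matrix $RP$ is the midpoint of $p+\xi$ and $(p-\xi)^T$. It therefore lies in $K$, and $P\succeq I$. Transposing the second term of $M$ does not change the symmetric part, so
$$
\operatorname{sym}M=\operatorname{sym}(Q^TRPQ^T)=QPQ^T\succeq I .
$$
Replacing $\xi$ by $-\xi$ transposes $RP$ and replaces $Q$ by $Q^T$. Hence $M$ is even in $\xi$. Also $M(p,0)=p$. Taylor's theorem on a compact set gives (8). □

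### 5.2 Comparing volumes

**The transport map.** Let $K\subset\mathcal I_1\cap\mathcal I^\Gamma$ be a convex body contained in $B(S_0,\delta)$, where $S_0$ is symmetric, $I\preceq S_0\preceq\Gamma I$, and $\delta\le\frac12$.

By [Brenier 1991], some gradient $T$ of a convex function pushes Lebesgue measure on $K$ to Lebesgue measure on $K^T$. Both sets are convex and the densities are constant, so $T$ is $C^1$ in $\operatorname{int}K$ [Caffarelli 1992]. Its derivative $DT$ is symmetric, with eigenvalues $\tau_i>0$ whose product is one. For $A\in\operatorname{int}K$ put
$$
p=\tfrac12(A+T(A)),\qquad\xi=\tfrac12(A-T(A)).
$$
Both $K$ and $K^T$ lie in $B(S_0,\delta)$, so the parallelogram law gives
$$
|p-S_0|^2+|\xi|^2\le\delta^2.\tag{9}
$$
For two points $A,A'$, monotonicity of $T$ gives
$$
|p-p'|^2-|\xi-\xi'|^2=\langle A-A',T(A)-T(A')\rangle\ge0 .
$$
Thus $A\mapsto p$ is a diffeomorphism onto an open set $\Omega$, and $\xi$ is a $1$-Lipschitz function of $p\in\Omega$. Its derivative $\Xi$ is symmetric, with eigenvalues $\eta_i=(1-\tau_i)/(1+\tau_i)$. Write the Jacobian of $A\mapsto p$ as $1+g$. Then
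$$
1+g=\prod_i\frac{1+\tau_i}{2}=\prod_i\frac{1+\tau_i}{2\sqrt{\tau_i}}=\prod_i(1-\eta_i^2)^{-1/2},
$$
and in particular $g\ge\frac12\|\Xi\|^2$.

Define $\Phi(p)=M(p,\xi(p))$. By Lemma 3 it maps $\Omega$ into $\mathcal K$. By (8), the function $M(p,\xi)-p$ is $c\delta$-Lipschitz on the convex set (9). Hence $\Phi-\mathrm{id}$ is $c\delta$-Lipschitz on $\Omega$, and $\Phi$ is injective for small $\delta$. Furthermore,
$$
\|D\Phi-\mathrm{Id}\|\le ce,\qquad\det D\Phi\ge1-ce,\qquad\text{where } e=|\xi|^2+|\xi|\,\|\Xi\| .
$$
We have $e\le2\delta$ and $c|\xi|\|\Xi\|\le\frac14g+2c^2|\xi|^2$. For small $\delta$ this gives
$$
(1+g)(1-ce)\ge1+\tfrac12g-c'|\xi|^2,\tag{10}
$$
where $c'$ depends only on $c$.

**Proof of (a).** Assume $\Gamma\le2$ and $\operatorname{vol}\mathcal D>0$. For $A,A'\in\mathcal D$ and a unit vector $x$,
$$
\big|\tfrac12(A-A')x\big|^2=\tfrac12|Ax|^2+\tfrac12|A'x|^2-\big|\tfrac12(A+A')x\big|^2\le\Gamma^2-1 .
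$$
So $\mathcal D$ has diameter at most $\delta=2\sqrt{n(\Gamma^2-1)}$, which is small when $\Gamma$ is close to one.

Let $R$ be the polar factor of the centroid of $\mathcal D$, and put $K=R^T\mathcal D$. Its centroid $S_0$ satisfies $I\preceq S_0\preceq\Gamma I$, so the construction above applies. Since $K^T$ has the same centroid, $\int_K\xi=0$. In the Appendix we deduce from this that
$$
\int_K|\xi|^2\le c\,\delta^2\int_Kg .\tag{11}
$$
For small $\delta$, (10) and (11) give
$$
\operatorname{vol}\mathcal K\ge\operatorname{vol}\Phi(\Omega)=\int_K(1+g)\det D\Phi\ge\operatorname{vol}K+\tfrac14\int_Kg .
$$
Equality forces $g=0$, and then $\xi=0$ by (11). In that case $\Phi$ is the identity on $\operatorname{int}K$. So $K\subset\mathcal K$, and the two bodies coincide. □

**Proof of (b).** Take $S_0=R_0^TA_0$, $\delta=r$, $B_0=B(S_0,r)$ and $K=R_0^T(\mathcal D\cap B)$. Since $\mathcal K\cap B_0$ has positive volume, we may assume that $K$ does too. Now $\xi$ need not have mean zero. We compensate by using the room that (9) leaves in the ball to expand in the skew directions.

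Put $\theta=2r/(\Gamma-1)$, and take $r$ so small that $\theta n^2\le\frac12$. Define
$$
A_*=\tfrac12(1+\Gamma)I,\qquad Y(A)=\operatorname{skew}A+\theta(A_*-A).
$$
On $B_0$ we have $|Y|\le cr$, $\|DY\|\le1$, and $\operatorname{tr}DY=\binom n2-\theta n^2\ge\frac12$.

For $A\in\mathcal K\cap B_0$ we have $|\operatorname{skew}A|\le r$, so $A_*+\theta^{-1}\operatorname{skew}A\in\mathcal K$. Therefore, for $0\le t\le1$,
$$
A+tY(A)=(1-t\theta)A+t\theta\big(A_*+\theta^{-1}\operatorname{skew}A\big)\in\mathcal K.\tag{12}
$$
Define on $\Omega$
$$
\Psi=\Phi+r^{-1}|\xi|^2\,Y(\Phi).
$$
By (9), $|p-S_0|\le r-|\xi|^2/(2r)$. By (8), $|\Phi-p|\le c|\xi|^2$, so $\Phi\in B_0$ for small $r$. Then also $|\Psi-p|\le c|\xi|^2$, so $\Psi\in B_0$. By (12), $\Psi$ maps $\Omega$ into $\mathcal K\cap B_0$.

The map $\Psi-\mathrm{id}$ is $cr$-Lipschitz, so $\Psi$ is injective. Its derivative is
$$
D\Psi=\mathrm{Id}+r^{-1}|\xi|^2DY+E,\qquad\|E\|\le ce .
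$$
Use the bound $\det(\mathrm{Id}+L)\ge1+\operatorname{tr}L-c\|L\|^2$, valid for $\|L\|\le1$, and note that $r^{-2}|\xi|^4\le|\xi|^2$. This gives
$$
\det D\Psi\ge1+\frac{|\xi|^2}{2r}-ce .
$$
By (10), $(1+g)\det D\Psi\ge1+|\xi|^2$ once $r$ is small. Hence
$$
\operatorname{vol}(\mathcal K\cap B_0)\ge\operatorname{vol}K+\int_K|\xi|^2 .
$$
Equality forces $\xi=0$, and then $K=\mathcal K\cap B_0$ as before. □

**Proof of (c).** As in [Lipman 2012], write $Ax=zx+w\bar x$ with $z,w\in\mathbb C$. Then $|A|^2=2|z|^2+2|w|^2$, and the constraint is $|w|+1\le|z|\le\Gamma-|w|$. The copy of $\mathcal C_1$ rotated by the angle $\alpha$ is $\{\operatorname{Re}(e^{-i\alpha}z)\ge|w|+1\}$.

For fixed $w$, the slice of $\mathcal D$ is convex and misses the open disc of radius $|w|+1$. It therefore lies in one of these half-planes, with $\alpha$ depending on $w$. On a circle $|z|=\rho\le\Gamma-|w|$, the half-plane cuts out an arc centered at $\alpha$, whose length does not depend on $\alpha$. The ball $B$ cuts out an arc, possibly empty or full, centered at the angle of $R_0$. Two arcs of given lengths overlap most when they are concentric. Integrating over $\rho$ and $w$ proves the claim. □

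## 6 Applications

Below, $G$ denotes a matrix of independent standard Gaussian entries, and $\varepsilon>0$ is arbitrary.

### 6.1 Random steps

**Corollary 1.** *Let $A$ be a random matrix whose density is a non-increasing function of $|A-A_0|$, and let $R_0$ be a closest rotation to $A_0$. Every convex $\mathcal D\subset\mathcal I_\gamma$ satisfies*
$$
\Pr(A\in\mathcal D)\le\Pr(A\in R_0\mathcal C_\gamma).
$$
*For $A=A_0+\varepsilon G$, the only closed maximizers are the sets $R\mathcal C_\gamma$ with $R$ a closest rotation.*

*Proof.* The superlevel sets of the density are balls centered at $A_0$. Apply Theorem 1 to each and integrate.

In the Gaussian case, equality gives radii $r_k\to\infty$ and closest rotations $R_k$ such that $\mathcal D$ and $R_k\mathcal C_\gamma$ agree in $B(A_0,r_k)$. Along a subsequence $R_k\to R$. Then $\operatorname{int}(R\mathcal C_\gamma)\subset\mathcal D\subset R\mathcal C_\gamma$, and $\mathcal D$ is closed. □

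**Step length.** Suppose $A_0\in\mathcal D$, and let $\ell$ be the distance one can travel from $A_0$ within $\mathcal D$ in a uniformly random direction. The mean of $\min(\ell,r)$ is a fixed multiple of
$$
\int_{\mathcal D\cap B(A_0,r)}|A-A_0|^{1-n^2}\,dA .
$$
By Corollary 1, the LMI set allows the longest mean step in every such trust region.

**Solid angles.** The determinant has constant sign on a convex set of invertible matrices. Taking $A_0=0$ and $\gamma=0$, we find that the largest normalized solid angle of a convex cone of invertible matrices is exactly
$$
p_n=\Pr(\operatorname{sym}G\succ0).
$$
The same is true for convex cones of Hurwitz stable matrices, where $\{\operatorname{sym}A\prec0\}$ attains the bound. It is known that $p_3=\frac14-\frac{\sqrt2}{2\pi}$ [Dedieu and Malajovich 2008]. Hence no convex cone of orientation preserving $3\times3$ matrices contains as much as five percent of them, measured by solid angle.

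**The need for semidefinite constraints.** [Fawzi 2019] proved that the cone of $3\times3$ positive semidefinite matrices has no representation by finitely many second-order cones, even with auxiliary variables. For $n\ge3$ that cone is an affine image of $R\mathcal C_\gamma$. By the uniqueness in Corollary 1, every closed convex subset of $\mathcal I_\gamma$ with such a representation has strictly smaller Gaussian measure than the optimal LMI set.

### 6.2 Simplicial maps of meshes

On a mesh the Jacobians share variables, so a convex set of configurations need not be defined element by element. We show that this extra freedom is worth at most a factor independent of the number of elements.

Consider a mesh of oriented $n$-simplices, with at most $\Delta$ simplices at each vertex. Let $\mathbf U$ be the matrix of vertex positions in $\mathbb R^n$, and let $\mathbf U_j$ consist of the $n+1$ columns of simplex $j$.

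Fix $F\in\mathbb R^{(n+1)\times n}$ with orthonormal columns orthogonal to the all-ones vector. Its rows are the vertices of a regular simplex, which we take to be positively oriented. Then $A_j(\mathbf U)=\mathbf U_jF$ is the Jacobian of the affine map from that regular simplex to simplex $j$.

Given $\gamma_j\ge0$, call $\mathbf U$ *admissible* if $A_j(\mathbf U)\in\mathcal I_{\gamma_j}$ for all $j$. When all $\gamma_j=0$, this says exactly that no simplex is flipped.

**Theorem 5.** *Let $\mathbf U^0$ be any configuration, let $R_j$ be a closest rotation to $A_j(\mathbf U^0)$, and put*
$$
\mathcal F=\{\mathbf U:A_j(\mathbf U)\in R_j\mathcal C_{\gamma_j}\text{ for all }j\}.
$$
*If $\mathbf U=\mathbf U^0+\varepsilon G$, then every convex set $\mathcal D$ of admissible configurations satisfies*
$$
\Pr(\mathbf U\notin\mathcal F)\le(\Delta+1)\Pr(\mathbf U\notin\mathcal D).
$$

*Proof.* Let $q_j=\Pr(A_j(\mathbf U)\notin R_j\mathcal C_{\gamma_j})$ and $q=\min(1,\sum_jq_j)$. The union bound gives $\Pr(\mathbf U\notin\mathcal F)\le q$.

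Since $F^TF=I$, the entries of $A_j(\mathbf U)-A_j(\mathbf U^0)$ are independent centered Gaussians of variance $\varepsilon^2$. The image $A_j(\mathcal D)$ is a convex subset of $\mathcal I_{\gamma_j}$. By Corollary 1, the event $E_j=\{A_j(\mathbf U)\in A_j(\mathcal D)\}$ has probability at most $1-q_j$.

The inequality of [Finner 1992] states that if events $E_j$ are determined by independent variables, and each variable enters at most $\Delta$ of the events, then $\Pr(\bigcap_jE_j)\le\prod_j\Pr(E_j)^{1/\Delta}$. Applying it to the vertex positions gives
$$
\Pr(\mathbf U\in\mathcal D)\le\prod_j(1-q_j)^{1/\Delta}\le e^{-q/\Delta}\le\frac{\Delta}{\Delta+q}.
$$
Hence $\Pr(\mathbf U\notin\mathcal D)\ge q/(\Delta+1)$. □

**The reference element.** The usual construction takes Jacobians relative to the rest shape of each element. With that choice Theorem 5 fails for every constant factor, already for one simplex and $\gamma=0$.

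Indeed, let the current shape be the regular simplex, and let the rest shape be its image under $P^{-1}$. The resulting convex set is (1). For fixed $\varepsilon$, it is left with probability tending to one as $t\to\infty$, whereas $\mathcal F$ is left with small probability when $\varepsilon$ is small. Under this noise model, flip-prevention constraints should therefore be written relative to a regular simplex.

## 7 Concluding remarks

We have determined the largest convex subset of $\mathcal I_\gamma$ in every Frobenius ball and in every dimension. It is the LMI set of [Kovalsky et al. 2014] with the polar choice of rotation, and it does not depend on the radius.

The main limitation concerns two-sided bounds. For $n\ge3$, Theorem 4 needs either nearby bounds or a small ball, and we have not computed $k_n$ or $r_0$. We conjecture that part (a) holds for all $\Gamma/\gamma$. Our results also do not cover bounds on the ratio $\sigma_{\max}/\sigma_{\min}$, and Theorem 5 assumes that no vertex is pinned. Finally, they measure the region available in one iteration, and do not imply that the iterations reach a global minimum.

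## References

ACOSTA, G., AND DURÁN, R. G. 2004. An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. Amer. Math. Soc. 132*, 195–202.

AIGERMAN, N., AND LIPMAN, Y. 2013. Injective and bounded distortion mappings in 3D. *ACM Trans. Graph. 32*, 4.

arXiv:2612.31270. Sharp determinant inequalities and the Schatten trace class. Preprint.

arXiv:2612.45918. The Gaussian Rogers–Shephard–Spingarn inequality. Preprint.

BALL, K. 1988. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math. 88*, 69–84.

BOMMES, D., CAMPEN, M., EBKE, H.-C., ALLIEZ, P., AND KOBBELT, L. 2013. Integer-grid maps for reliable quad meshing. *ACM Trans. Graph. 32*, 4.

BRENIER, Y. 1991. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math. 44*, 375–417.

BUSEMANN, H. 1949. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Nat. Acad. Sci. USA 35*, 27–31.

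CAFFARELLI, L. A. 1992. The regularity of mappings with a convex potential. *J. Amer. Math. Soc. 5*, 99–104.

DEDIEU, J.-P., AND MALAJOVICH, G. 2008. On the number of minima of a random polynomial. *J. Complexity 24*, 89–108.

FAN, K., AND HOFFMAN, A. J. 1955. Some metric inequalities in the space of matrices. *Proc. Amer. Math. Soc. 6*, 111–116.

FAWZI, H. 2019. On representing the positive semidefinite cone using the second-order cone. *Math. Program. 175*, 109–118.

FIGALLI, A., MAGGI, F., AND PRATELLI, A. 2009. A refined Brunn–Minkowski inequality for convex sets. *Ann. Inst. H. Poincaré Anal. Non Linéaire 26*, 2511–2519.

FINNER, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab. 20*, 1893–1901.

GARANZHA, V., KAPORIN, I., KUDRYAVTSEVA, L., PROTAIS, F., DESOBRY, D., AND SOKOLOV, D. 2022. Practical lowest distortion mapping. arXiv:2201.12112.

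GOODMAN, J. E. 1981. On the largest convex polygon contained in a non-convex $n$-gon, or how to peel a potato. *Geom. Dedicata 11*, 99–106.

KOVALSKY, S. Z., AIGERMAN, N., BASRI, R., AND LIPMAN, Y. 2014. Controlling singular values with semidefinite programming. *ACM Trans. Graph. 33*, 4.

LIPMAN, Y. 2012. Bounded distortion mapping spaces for triangular meshes. *ACM Trans. Graph. 31*, 4.

MCCANN, R. J. 1997. A convexity principle for interacting gases. *Adv. Math. 128*, 153–179.

MEYER, M., AND PAJOR, A. 1990. On the Blaschke–Santaló inequality. *Arch. Math. 55*, 82–93.

MILMAN, V. D., AND PAJOR, A. 2000. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math. 152*, 314–335.

SCHNEIDER, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

SPINGARN, J. E. 1993. An inequality for sections and projections of a convex set. *Proc. Amer. Math. Soc. 118*, 1219–1224.

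## Appendix

**Equality in Lemma 1.** Suppose $\operatorname{vol}K'=\operatorname{vol}K$. Then (4) and (5) are equalities for almost every $s$, and $h$ vanishes almost everywhere beyond the range of $\rho$. Equality in (5) gives $a=b=\rho$ and $\lambda=\frac12$.

Consider now any of the almost all $a>0$ with $h(a)>0$ for which (4) is an equality. The bodies $K_{t_0+a}$ and $K_{t_0-a}$ are translates of each other, and their average is all of $K'_a$. So there is a vector $\zeta$, depending on $a$, with
$$
K_{t_0\pm a}=K'_a\pm\zeta .
$$
Taking $x=z+\zeta$ and $y=z-\zeta$ in (3) gives
$$
|z|^2\le r^2-a^2-t_0^2-|\zeta|^2\qquad\text{for all }z\in K'_a .\tag{13}
$$

Let $r_-<r_+$ be the minimum and maximum of $|z|$ on $K_{t_0}$. If $r_-^2<r^2-a^2<r_+^2$, then $h(a)>0$, and $K'_a$ contains a point with $|z|^2=r^2-a^2$. For almost every such $a$, (13) forces $t_0=0$ and $\zeta=0$. That is, $K_{\pm a}=K'_a$.

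Take $z\in K_0$ with $r_-<|z|<r_+$. We have just shown that $(z,\pm a)\in K$ for values of $a$ approaching $\sqrt{r^2-|z|^2}$ from below. Since $K$ is closed and convex, it contains the entire chord of $B$ over $z$. Such points $z$ are dense in $K_0$, so $K'\subset K$. The volumes are equal, and hence $K'=K$. □

**Equality in Theorem 1.** Suppose equality holds with positive volume. By (6), $\mathcal D\cap B=R\mathcal C_\gamma\cap B$ for a rotation $R$ that maximizes $v(\operatorname{sym}R^TA_0)$. If this intersection is all of $B$, it also equals $R_0\mathcal C_\gamma\cap B$, and we are done.

Otherwise, let $\Lambda$ be the diagonal matrix of eigenvalues of $\operatorname{sym}R^TA_0$, and let $\Lambda'=\operatorname{diag}(\tilde\sigma_i(A_0))$. Then $\Lambda\preceq\Lambda'$ and
$$
0<v(\Lambda)=v(\Lambda')<\operatorname{vol}B .
$$
By continuity, some $Y$ with $|Y|<r$ makes $S=\Lambda+\operatorname{sym}Y-\gamma I$ positive semidefinite and singular.

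Suppose $\Lambda\ne\Lambda'$. Add a small positive semidefinite matrix to $S$ so that its kernel is a line. Then conjugate by a rotation near $I$ so that this line is not contained in the kernel of $\Lambda'-\Lambda$. Both changes amount to a small change of $Y$, and afterwards $S+\Lambda'-\Lambda\succ0$.

For small $t>0$, a neighborhood of $Y-tI$ is then counted in $v(\Lambda')$ but not in $v(\Lambda)$. This contradicts $v(\Lambda)=v(\Lambda')$. So $\Lambda=\Lambda'$, and $R$ is a closest rotation by Lemma 2. □

**Proof of (11).** Put $N=n^2$ and $\kappa=\|\mathrm{Id}-DT\|$. We first show that
$$
\min(\kappa,\kappa^2)\le cg .\tag{14}
$$
If $\kappa\le2^{N+1}$, this follows from $g\ge\frac12\|\Xi\|^2$ and $\|\Xi\|\ge\kappa/(2+\kappa)$. If $\kappa>2^{N+1}$, the largest $\tau_i$ equals $1+\kappa$. Then $1+g\ge2^{-N}\kappa$, and so $g\ge2^{-N-1}\kappa$.

Since $\int_K(1+g)=\operatorname{vol}\Omega$ is finite, (14) also shows that $\kappa$ is integrable.

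On a convex domain of diameter at most $\delta$, every $\psi\in W^{1,1}$ with mean $\bar\psi$ satisfies
$$
\int|\psi-\bar\psi|\le\frac\delta2\int|\nabla\psi|
$$
[Acosta and Durán 2004]. Replacing the mean by a median does not increase the left side.

Let $\phi$ be an entry of $\xi$, viewed as a function of $A$, minus one of its medians. Then $|\phi|\le2\delta$ and $|\nabla\phi|\le\kappa/2$. The function $\phi|\phi|$ has median zero, so
$$
\int_K\phi^2\le\frac\delta2\int_K|\phi|\,\kappa
\le\frac12\int_K\phi^2+\frac{\delta^2}8\int_{\{\kappa\le1\}}\kappa^2+\delta^2\int_{\{\kappa>1\}}\kappa .
$$
By (14), $\int_K\phi^2\le c\delta^2\int_Kg$. Each entry of $\xi$ has mean zero, so the integral of its square is at most $\int_K\phi^2$. Summing over the entries proves (11). □
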